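\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\g}{\gamma}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof}\ #1\quad}
\newcommand{\ep}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title{Utility Weighted Discount Rates at Long Horizons:\\ Turnpike and Condensation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
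In the Merton problem with power utility and non constant discounting, the subgame perfect strategy is governed by the utility weighted discount rate of Mbodji and Pirvu. We ask what becomes of this rate as the horizon $T$ tends to infinity. The market is complete with bounded random coefficients, the agent's discount rate $R$ decreases to a limit $R_\infty$, and equilibria are taken to be wealth independent and to satisfy mild bounds. The answer depends on the Merton consumption rate $m$ computed with $R_\infty$, assumed uniformly positive, and on an explicit threshold $m^*\ge0$. If $m$ stays uniformly above $m^*$, the rate and the strategy converge exponentially fast to those of the unique infinite horizon equilibrium. If $m$ stays uniformly below $m^*$ and $R(u)-R_\infty=O(1/u)$, there is no infinite horizon equilibrium. The finite horizon equilibria still converge, at speed $1/T$, and a fixed share of the utility weight remains on the terminal date, however remote it is. With constant coefficients, the limit then depends on the discount function only through $R_\infty$.

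\section{Introduction}

This paper concerns an investor whose discount rate $R(u)$ falls with the delay $u$, and who cannot bind her future selves. Ekeland and Pirvu \cite{EP} introduced subgame perfect strategies for her Merton problem, and \cite{EMP} treated general discount functions in a market with constant coefficients. General theories of time inconsistent control are developed in \cite{Y,BKM,HP}. Mbodji and Pirvu \cite{MP} allow stochastic coefficients and a finite horizon $T$. They show that the subgame perfect agent behaves like a time consistent agent with a random discount rate $Q^T_t$. This \emph{utility weighted discount rate} is the average of $R(s-t)$ over future dates $s$, each weighted by its contribution to expected utility. A similar average appears in the exchange economy of \cite{LM}, and \cite{M} gives a version for general utilities.

The weights depend on $Q^T$ itself, so $Q^T$ solves a fixed point equation. It is shown in \cite{MP} that $R(T-t)\le Q^T_t\le R(0)$. This band does not shrink as $T$ grows, and the contraction estimates of \cite{MP} deteriorate with $T$. We ask whether $Q^T_t$ settles as the horizon recedes, and whether the weights stay on dates at a finite distance.

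Limits of finite horizon equilibria are a customary way to select an equilibrium in deterministic quasi hyperbolic models \cite{L,KKS}. Turnpike theorems are well developed for time consistent investors \cite{GKRX}. The closest results we know are about stationary equilibria with constant coefficients. In \cite[Section 4]{EP} these are reduced to a scalar equation, which can have two solutions. For linear quadratic control, Chen, Li and Wang \cite{CLW} prove existence when the integral of the discount function is large enough, and give examples of nonexistence when it is integrable and its rate tends to zero. They point out that letting the terminal time tend to infinity is difficult, because equilibrium values need not be monotone in the horizon. We know of no earlier convergence theorem for the subgame perfect Merton strategy with general decreasing impatience in a stochastic market.

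\textbf{Contributions}: We identify a threshold $m^*$ that separates two regimes, under Assumption \ref{A} and among the regular strategies of Definition \ref{sp}. Uniformly above it, the infinite horizon equilibrium exists, is unique, and is the limit of the finite horizon equilibria at an explicit exponential rate. Uniformly below it, and if $R(u)-R_\infty=O(1/u)$, the weights condense on the terminal date. No infinite horizon equilibrium exists there, yet the strategies converge at speed $1/T$, which cannot be improved. The second regime requires risk aversion above one. Neither result needs a Markov, stationary or ergodic market, or discounting close to exponential. Markets in which $m$ reaches or crosses $m^*$ are not covered.

\textbf{Organization of the paper}: Section 2 sets up the model, and Section 3 relates subgame perfect strategies to fixed points. Section 4 states the two theorems. Section 5 applies them to constant coefficients and hyperbolic discounting, and Section 6 concludes. All proofs are in the Appendix.

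\section{The Model}

\subsection{The Financial Market}

Let $W$ be a one dimensional Brownian motion with completed filtration $\{\mathcal F_t\}_{t\ge0}$. The interest rate $r$, the market price of risk $\theta$ and the stock volatility $\sigma>0$ are progressively measurable. A \emph{strategy} is a progressively measurable pair $(\pi,c)$ with $c>0$ and $c+\sigma^2\pi^2$ locally integrable. Here $\pi$ is the fraction of wealth in the stock and $c$ is the ratio of consumption to wealth. Wealth and consumption are given by
\[
dX_t=X_t\big[(r_t+\sigma_t\pi_t\theta_t-c_t)\,dt+\sigma_t\pi_t\,dW_t\big],\qquad X_0>0,\qquad Y_t=c_tX_t .
\]

\subsection{Time Preferences and Risk Preferences}

The utility is $U(x)=x^\g/\g$ with $\g<1$, $\g\ne0$, and $p=1/(1-\g)$. The discount function $f$ is positive and $C^1$ on $[0,\infty)$, with $f(0)=1$ and rate $R=-f'/f$.

\begin{assumption}[Standing Assumption]\label{A}
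The processes $r,\theta$ are bounded. The rate $R$ is nonincreasing with a finite limit $R_\infty$. For some constants $m_\pm$,
\[
0<m_-\le m_t:=p\Big(R_\infty-\g\big(r_t+\tfrac p2\theta_t^2\big)\Big)\le m_+ .
\]
\end{assumption}

With constant coefficients, $m$ is the optimal infinite horizon consumption rate for the constant discount rate $R_\infty$, and $m>0$ is the classical condition for a finite value. Put
\[
G(u)=e^{R_\infty u}f(u),\qquad \rho=-G'/G=R-R_\infty,\qquad \hat G(k)=\int_0^\infty e^{-ku}G(u)\,du .
\]
The letter $C$ denotes positive constants that depend only on $\g,f,m_\pm$ and the bound on $\theta$.

\subsection{The Expected Utility}

For $T<\infty$, let $\nu_T$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. We set $c_T=1$, so this mass accounts for terminal wealth. Let $\nu_\infty$ be Lebesgue measure. The expected utility and the utility weighted discount rate of a consumption process $Y$ are
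\begin{equation}\label{JQ}
J_t=\E_t\int_{[t,T]}f(s-t)U(Y_s)\,\nu_T(ds),\qquad
\frac1{J_t}\,\E_t\int_{[t,T]}R(s-t)f(s-t)U(Y_s)\,\nu_T(ds).
\end{equation}

\section{Subgame Perfect Strategies}

\begin{definition}\label{sp}
Let $T\le\infty$. A strategy is \emph{regular} if $c$ and $j_t:=J_t/U(X_t)$ lie between positive constants, and $\E\int_0^t\sigma^2\pi^2ds<\infty$ for all finite $t\le T$. It is \emph{subgame perfect} if, for every $t<T$ and every other strategy, the utility $J^\varepsilon_t$ obtained by using the other strategy on $[t,t+\varepsilon)$ only satisfies
\[
\limsup\,(J_t^\varepsilon-J_t)/\varepsilon\le0\quad\text{a.s.\ along each sequence }\varepsilon\downarrow0 .
\]
\end{definition}

After a deviation, the original fractions $(\pi,c)$ are applied to the new wealth. These are therefore wealth independent strategies, as are the ones constructed in \cite{MP}.

Let $Q$ be progressively measurable with values in $[R_\infty,R(0)]$. A time consistent agent with discount rate $Q$ consumes
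\begin{equation}\label{Y}
Y_t=Y_0\exp\Big(p\int_0^t\big(r+\tfrac12\theta^2-Q\big)ds+p\int_0^t\theta\,dW\Big).
\end{equation}
Let $F[Q]$ be the utility weighted discount rate of this $Y$, and let $v_t=J_t/U(Y_t)$. The operator $F$ is that of \cite[Section 5]{MP}. We call $Q$ a \emph{fixed point} if $v$ is bounded and $F[Q]=Q$. Boundedness is automatic when $T<\infty$.

\begin{proposition}\label{P}
For $T\le\infty$, taking the utility weighted discount rate is a bijection, up to null sets, from regular subgame perfect strategies to fixed points. Its inverse is
\begin{equation}\label{strat}
c=1/v,\qquad \sigma\pi=p\theta+Z/v,
\end{equation}
where $Z$ is the diffusion coefficient of $v$. For $T<\infty$ there is exactly one fixed point.
\end{proposition}

This adapts the characterization of \cite{MP} to our setting. For $T<\infty$ we write $Q^T,\pi^T,c^T$ for the resulting processes. The weight that the average \eqref{JQ} gives to the terminal date is
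\[
w^T_t=\E_t[f(T-t)U(X_T)]/J_t\in(0,1].
\]

\section{Main Results}

Define the threshold
\[
m^*=\frac{(1-p)^+}{\int_0^\infty G(u)\,du}.
\]
It is positive exactly when $\g<0$ and $G$ is integrable. Given processes $Q^\infty,\pi^\infty,c^\infty$ and $T\ge t+2$, let
\[
d(t,T)=|Q^T_t-Q^\infty_t|+|c^T_t-c^\infty_t|+\Big(\E_t\int_t^{t+1}\sigma_s^2|\pi^T_s-\pi^\infty_s|^2ds\Big)^{1/2}.
\]

\subsection{Above the Threshold}

\begin{theorem}[Turnpike]\label{T1}
Suppose $m_->m^*$. If $\g>0$, let $k=m_-$. If $\g<0$, let $k$ be the unique positive root of
\begin{equation}\label{k}
pk+(1-p)/\hat G(k)=m_- .
\end{equation}
The infinite horizon problem has exactly one regular subgame perfect strategy $(\pi^\infty,c^\infty)$. With $Q^\infty$ its utility weighted discount rate,
\[
d(t,T)+w^T_t\le Ce^{-k(T-t)}\quad\text{a.s.}
\]
\end{theorem}

Thus, if $0<\g<1$ or $\int_0^\infty G=\infty$, the turnpike holds in every market that satisfies Assumption \ref{A}. The example of \cite[Section 4.1.2]{EP} with two equilibria has $m<0$.

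\subsection{Below the Threshold}

\begin{theorem}[Condensation]\label{T2}
Suppose $m_+<m^*$ and $\sup_{u>0}u\rho(u)<\infty$.
\begin{enumerate}
\item[(i)] The infinite horizon problem has no regular subgame perfect strategy.
\item[(ii)] $w^T_t\ge1/C$ a.s.\ for all $t\le T<\infty$.
\item[(iii)] There are processes $Q^\infty,\pi^\infty,c^\infty$ such that, a.s.,
\[
d(t,T)\le\frac C{T-t},\qquad \frac{m_-}{1-p}\le c_t^\infty\le\frac{m_+}{1-p}.
\]
\end{enumerate}
\end{theorem}

Both proofs rest on an exact formula for the difference of two fixed points (Lemma \ref{dual}). It involves a linear adjoint equation that is solved path by path, which is why no ergodicity is needed. Decreasing impatience supplies the sign properties of this equation.

\section{Interpretation of the Limiting Discount Rate}

\begin{corollary}\label{Cor}
Let $r,\theta$ be constant, $\g<0$ and $\sup_uu\rho(u)<\infty$. Take $m_\pm=m$.
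\begin{enumerate}
\item[(a)] If $m>m^*$, then $c^\infty=1/\hat G(k)$ and $Q^\infty=R_\infty+c^\infty-k$.
\item[(b)] If $m<m^*$, then
\[
c^\infty=r+\frac{\theta^2}{2(1-\g)}-\frac{R_\infty}\g,\qquad Q^\infty=R_\infty+c^\infty .
\]
The weight of the dates after $L$ in the average $Q_0^T$ tends to $1-m/m^*$ as $T\to\infty$ and then $L\to\infty$. Moreover $Q^T_0-Q^\infty$ is not $o(1/T)$.
\end{enumerate}
\end{corollary}

Case (b) has a simple reading. When $\g<0$, dates of low consumption carry large weights. If returns are poor, an agent using a high rate $Q$ lets consumption fall so fast that remote dates dominate expected utility. Those dates have the lowest discount rate, so they pull $Q$ down. The pull stops when $e^{-R_\infty s}\,\E|U(Y_s)|$ no longer grows exponentially, a condition that does not involve $G$. In the limit, the dates responsible for the pull are infinitely remote, so the limit fails the fixed point equation. A similar loss of mass occurs in Kingman's model of selection and mutation \cite{K2}.

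For generalized hyperbolic discounting, $f(u)=(1+au)^{-b/a}e^{-R_\infty u}$, we have
\[
\rho(u)=\frac b{1+au},\qquad m^*=(1-p)^+(b-a)^+ .
\]
The numerical example of \cite{MP} has $b<a$, so Theorem \ref{T1} covers its truncated CEV market. Now take $R_\infty=0$, $\g<0$ and constant coefficients. Condensation occurs when
\[
0<r+\frac{\theta^2}{2(1-\g)}<b-a .
\]
Both $Q^\infty$ and $c^\infty$ then equal this certainty equivalent return, whatever $a$ and $b$ are. Weitzman's gamma discounting \cite{W} with mean $4\%$ and standard deviation $3\%$ gives $b-a=1.75\%$.

\section{Conclusion}

Under the hypotheses of either theorem, the utility weighted discount rate has a long horizon limit. Above the threshold, the terminal date loses its influence exponentially fast, and the infinite horizon equilibrium is a good approximation. Below it, the terminal date keeps a fixed share of the weight, and the limit is not an equilibrium. We leave open the markets in which $m$ reaches or crosses $m^*$.

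\section{Appendix}

\subsection{Notation and Three Lemmas}

Put $\kappa=p\g=p-1$ and $\rho_0=\rho(0)$. When $\g<0$, put $\lambda=-\kappa=1-p\in(0,1)$. The function $G$ is nonincreasing and log-convex. Hence $G(x+u)\ge G(x)G(u)$, $|G'|\le\rho_0G$, and $|G'|$ is nonincreasing. Functions on $[0,\infty)$ are extended by zero. We write $*$ for convolution, $D$ for the distributional derivative, and
\[
G_u(s)=G(s-u),\qquad G'_u(s)=G'(s-u).
\]

Let $\bar{\mathbb P}$ be the Girsanov measure, defined on each $\mathcal F_s$, under which $\bar W=W-\kappa\int_0^\cdot\theta\,ds$ is a Brownian motion. Integrals over unbounded time intervals are kept outside $\bE$. For $Q=R_\infty+q$ define
\[
\cE_t=e^{-\int_0^t(m+\kappa q)ds},\qquad \alpha_t(s)=\bE_t[\cE_s/\cE_t],\qquad
\ip\psi_t=\int_{[t,T]}\psi(s)\alpha_t(s)\,\nu_T(ds).
\]
The process \eqref{Y} satisfies $f(s-t)\E_t[(Y_s/Y_t)^\g]=G(s-t)\alpha_t(s)$. Thus $v_t=\ip{G_t}_t$, and the fixed point equation reads
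\begin{equation}\label{fp}
\ip{q_tG_t+G'_t}_t=0 .
\end{equation}
We also call $q\in[0,\rho_0]$ a fixed point.

We use jointly measurable versions of conditional expectations, and pathwise inequalities hold for almost every time. No estimate uses the triviality of $\mathcal F_0$. An estimate proved at time $0$ therefore holds at time $t$, conditionally on $\mathcal F_t$, with $T-t$ in place of $T$.

\begin{lemma}\label{mart}
Let $q$ be a fixed point. Let $\psi_t(s)=\psi_0(s)+\int_0^t\dot\psi_u(s)du$, for $t\le s$, be adapted in $t$. Suppose $|\psi_0|$ and $|\dot\psi_t|$ are bounded by a nonrandom multiple of $G$, locally uniformly in $t$. Then
\[
\cE_t\ip{\psi_t}_t+\int_0^t\cE_u\big(\psi_u(u)-\ip{\dot\psi_u}_u\big)du
\]
is a $\bar{\mathbb P}$-martingale. Moreover $1/C\le v\le C$ and
\begin{equation}\label{dv}
dv=\big((m+pq)v-1\big)dt+Z\,d\bar W .
\end{equation}
\end{lemma}

\pf{} For $t\le t'$, integrate the identity $\psi_{t'\wedge s}(s)=\psi_t(s)+\int_t^{t'\wedge s}\dot\psi_u(s)du$ against $\cE_s\nu_T(ds)$ on $[t,T]$. Conditioning on $\mathcal F_t$ and using Fubini's theorem gives the martingale property. The choice $\psi_t=G_t$ and \eqref{fp} give \eqref{dv}. Since $v$ is bounded,
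\[
v_t=\int_{[t,T]}\bE_t\big[e^{-\int_t^s(m+pq)du}\big]\nu_T(ds).
\]
The bounds follow from $m_-\le m+pq\le m_++p\rho_0$.\ep

For $\epsilon\ge0$ and an adapted process $\beta$ that is bounded on bounded time intervals, set
\begin{equation}\label{psi}
\psi_t=G_0+\epsilon G_0'+\int_0^t\beta_u(q_uG_u+G'_u)\,du .
\end{equation}
By \eqref{fp}, $\ip{\dot\psi_u}_u=0$. Hence, whatever $\beta$ is,
\begin{equation}\label{one}
v_0(1-\epsilon q_0)=\bE\Big[\cE_t\ip{\psi_t}_t+\int_0^t\cE_u\psi_u(u)\,du\Big].
\end{equation}

\begin{lemma}\label{dual}
Let $q,\tilde q$ be fixed points with horizons $T\le\tilde T$, and mark the objects of $\tilde q$ with a tilde. In \eqref{psi}, let $\beta$ solve
\begin{equation}\label{beta}
\beta_t=\kappa\ip{\psi_t}^\sim_t/\tilde v_t .
\end{equation}
Then, for finite $t\le T$,
\begin{equation}\label{diff}
v_0(1-\epsilon q_0)-\tilde v_0(1-\epsilon\tilde q_0)=\bE\big[\cE_t\big(\ip{\psi_t}_t-\ip{\psi_t}_t^\sim\big)\big].
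\end{equation}
\end{lemma}

\pf{} On each path, \eqref{beta} is a linear Volterra equation whose kernel is bounded by $|\kappa|\rho_0$. It has a unique solution, which is adapted and bounded on bounded intervals. By \eqref{fp} for $\tilde q$,
\[
\ip{\dot\psi_u}_u^\sim=\beta_u(q_u-\tilde q_u)\tilde v_u=\kappa(q_u-\tilde q_u)\ip{\psi_u}^\sim_u .
\]
Apply Lemma \ref{mart} to $\tilde q$, and integrate by parts against $\cE/\tilde\cE=e^{-\kappa\int_0^\cdot(q-\tilde q)}$. This shows that $\cE_t\ip{\psi_t}_t^\sim+\int_0^t\cE_u\psi_u(u)du$ is a martingale. Subtract its expectation from \eqref{one}.\ep

A bound on \eqref{diff} for $\epsilon=0$ and for one fixed $\epsilon>0$ gives, up to a constant, the same bound on $|v_0-\tilde v_0|+|q_0-\tilde q_0|$.

The next lemma is a known continuous form of a theorem of Kaluza \cite{Ka}; see \cite{K1}. Its discrete form was applied to discounting in \cite{SW}. We include a short proof.

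\begin{lemma}\label{kal}
Let $H$ be positive, $C^1$, nonincreasing and log-convex, with $H(0)=1$. There is a finite atomless measure $\Pi_H\ge0$ on $[0,\infty)$ with $H'+|H'(0)|H=\Pi_H*H$. Consequently
\[
\mathcal L_H\chi=D\chi+|H'(0)|\chi-\Pi_H*\chi
\]
inverts convolution with $H$ on distributions supported in $[0,\infty)$.
\end{lemma}

\pf{} Kaluza's theorem states that a positive log-convex sequence with $a_0=1$ satisfies $a_n=\sum_{i=1}^nb_ia_{n-i}$ for $n\ge1$, with all $b_i\ge0$. Take $a_n=H(n\varepsilon)$. Since $1-\sum b_iz^i=1/\sum a_nz^n>0$ for $0<z<1$, we have $\sum b_i\le1$. So $\Pi^\varepsilon=\varepsilon^{-1}\sum_{i\ge2}b_i\delta_{i\varepsilon}$ has mass at most $(1-a_1)/\varepsilon\le|H'(0)|$, and
\[
(a_n-a_1a_{n-1})/\varepsilon=(\Pi^\varepsilon*H)(n\varepsilon).
\]
A vague limit point $\Pi_H$ satisfies the stated identity away from its atoms. The left side of that identity is continuous and vanishes at $0$, so there are no atoms. Finally, $\mathcal L_HH=\delta_0$.\ep

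Write $\Pi=\Pi_G$. Taking Laplace transforms shows that
\[
\Phi(l):=1/\hat G(l)-l=\rho_0-\int e^{-lx}\,\Pi(dx),\qquad l>0,
\]
is continuous, nonnegative and nondecreasing. Equation \eqref{k} reads $k+\lambda\Phi(k)=m_-$. Its left side increases strictly from $m^*$ to $\infty$, so the root exists and is unique. Put
\[
\Lambda_t(x)=\frac{\ip{G_{t+x}}_t}{v_t}=\frac{\bE_t[\cE_{t+x}v_{t+x}]}{\cE_tv_t}\quad(x\le T-t),\qquad\Lambda_t(x)=0\quad(x>T-t).
\]
Lemma \ref{kal} and \eqref{fp} give $q_t=\rho_0-\int\Lambda_t\,d\Pi$. Hence, for every $l>0$,
\begin{equation}\label{ren}
q_t-\Phi(l)=\int\big(e^{-lx}-\Lambda_t(x)\big)\Pi(dx).
\end{equation}

\subsection{Fixed Points and Strategies}

\pf{(Proposition \ref{P})} For $T<\infty$ we argue as in \cite{MP}. All exponents are bounded and $v$ is bounded below. Thus, with a constant depending on $T$,
\[
|F[Q]_t-F[\tilde Q]_t|\le C_T\int_t^T\sup_{u\ge s}\|Q_u-\tilde Q_u\|_\infty\,ds .
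\]
Some power of $F$ is a contraction, so there is exactly one fixed point.

Let $Q$ be a fixed point with $T\le\infty$, and let $Y$ be given by \eqref{Y}. By \eqref{dv} and It\^o's formula, $X=Yv$ is the wealth of the strategy \eqref{strat}. This strategy has rate $Q$ and $j=v^{1-\g}$. It\^o's formula for the bounded process $v^2$ gives $\E\int_0^tZ^2ds<\infty$, so the strategy is regular.

Let $\xi$ be the state price density. Then $U'(Y_s)/U'(Y_t)=e^{\int_t^sQ}\xi_s/\xi_t$. Let $X',Y'$ come from a deviation on $[t,t+\varepsilon)$. Afterwards $Y'/Y=X'_{t+\varepsilon}/X_{t+\varepsilon}$, so concavity of $U$ gives
\[
J^\varepsilon_t-J_t\le\frac{U'(Y_t)}{\xi_t}\,\E_t\Big[\int_t^{t+\varepsilon}(1+O(\varepsilon))\xi_s(Y'_s-Y_s)ds+(1+O(\varepsilon))\xi_{t+\varepsilon}(X'_{t+\varepsilon}-X_{t+\varepsilon})\Big],
\]
with nonrandom bounds in the $O(\varepsilon)$ terms. The process $\xi X'+\int\xi Y'$ is a positive supermartingale. The process $\xi X+\int\xi Y$ is a martingale, since $v$ is bounded. So the expectation without the $O(\varepsilon)$ terms is nonpositive. Those terms contribute $o(\varepsilon)$, by dominated convergence and Scheff\'e's lemma. The strategy is subgame perfect.

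Conversely, let $(\pi,c)$ be regular and subgame perfect, with rate $Q$, and put $a=\sigma\pi$. As in Lemma \ref{mart}, $J+\int_0^\cdot(U(Y)-QJ)ds$ is a $\mathbb P$-martingale. Hence
\[
dj=\big(Qj-\g\mathcal H(a,c)\big)dt+z\,dW,\qquad
\mathcal H(a,c)=U(c)+j\big(r+a\theta-c-\tfrac{1-\g}2a^2\big)+az .
\]
It\^o's formula for $j^2$ gives $\E\int_0^tz^2ds<\infty$. Deviate at $t$ to constants $(a',c')$, switching $a'$ to $0$ once $|W_s-W_t|$ reaches $1$. During the deviation, $X'/X_t$ stays between positive constants. Since $R$ is uniformly continuous, the dates after $t+\varepsilon$ contribute $\E_t[U(X'_{t+\varepsilon})j_{t+\varepsilon}(1-\varepsilon Q_{t+\varepsilon}+o(\varepsilon))]$ to $J_t^\varepsilon$. Also $Q$ is continuous in probability. It\^o's formula for $jU(X')$ now gives, in $L^1$,
\[
\frac{J^\varepsilon_t-J_t}{\varepsilon X_t^\g}=\frac1\varepsilon\,\E_t\int_t^{t+\varepsilon}\Big(\frac{X_s'}{X_t}\Big)^\g\big(\mathcal H_s(a'_s,c')-\mathcal H_s(a_s,c_s)\big)ds+o(1).
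\]
By Lebesgue's differentiation theorem for $L^1(\Omega)$-valued functions, this tends to $\mathcal H_t(a',c')-\mathcal H_t(a_t,c_t)$ for almost every $t$. Taking rational $(a',c')$ shows that $(a,c)$ maximizes $\mathcal H$ almost everywhere. Thus $c^{\g-1}=j$ and $(1-\g)a=\theta+z/j$. It follows that $U'(Y)=jX^{\g-1}$ and
\[
dU'(Y)=U'(Y)\big((Q-r)dt-\theta\,dW\big).
\]
So $Y$ has the form \eqref{Y}, $Q$ is a fixed point with $v=1/c$, and \eqref{strat} holds.\ep

\subsection{The Turnpike}

\pf{(Theorem \ref{T1})} We show that fixed points with horizons $T<\infty$ and $\tilde T\in[T,\infty]$ satisfy
\begin{equation}\label{goal}
\alpha_0(t)\le Ce^{-kt}\quad(t\le T),\qquad |q_0-\tilde q_0|+|v_0-\tilde v_0|\le Ce^{-kT}.
\end{equation}

\step{Step 1: decay of $\alpha_0$ for $\g<0$.} Fix $t\le T$ and let $N_s=e^{ks}\cE_sv_s$. Then $|\log N_0|\le C$ and $|\log N_s-\log N_u|\le C(1+|s-u|)$. By \eqref{k},
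\[
\log N_t\le C+\lambda\int_0^t(q_s-\Phi(k))\,ds .
\]
We insert \eqref{ren} with $l=k$. Its integrand at time $s$ is always at most $e^{-kx}$. When $s+x\le t$, it is also at most $e^{-kx}\log(N_s/\bE_sN_{s+x})$, because $1-y\le-\log y$. For $0<x\le t$,
\[
\int_0^{t-x}\log\frac{N_s}{N_{s+x}}\,ds=\int_0^x\log N_s\,ds-\int_{t-x}^t\log N_s\,ds\le C(x+x^2)-x\log N_t,
\]
and
\[
\int_0^{t-x}\log\frac{N_{s+x}}{\bE_sN_{s+x}}\,ds=\int_0^x\log M_{x,u}\,du,\qquad
M_{x,u}=\prod_{i\ge1,\ u+ix\le t}\frac{N_{u+ix}}{\bE_{u+(i-1)x}N_{u+ix}} .
\]
Each $M_{x,u}$ has mean one. Put $a=\lambda\int_{[0,t]}xe^{-kx}\Pi(dx)$. Since $\int(x+x^2)e^{-kx}\Pi(dx)<\infty$, we obtain
\[
(1+a)\log N_t\le C+\lambda\int_{[0,t]}e^{-kx}\int_0^x\log M_{x,u}\,du\,\Pi(dx).
\]
The measure on the right has mass $a$. Add a unit mass at which $M=1$ and apply Jensen's inequality:
\[
N_t\le\frac{e^C}{1+a}\Big(1+\lambda\int_{[0,t]}e^{-kx}\int_0^xM_{x,u}\,du\,\Pi(dx)\Big).
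\]
Thus $\bE N_t\le e^C$, which is the first bound in \eqref{goal}.

\step{Step 2: the adjoint equation for $\g<0$.} Let $\epsilon\rho_0\le1$. Put $g_t=1+\int_0^tq\beta\,du$ and $\zeta=g+\beta$. Differentiation in $t$ shows that, on $[t,\infty)$,
\begin{equation}\label{psi2}
\psi_t=g_tG_t+\epsilon G_0'+\int_0^t\zeta_uG'_u\,du .
\end{equation}
Let $\ell_t(u)=\ip{|G'_u|}^\sim_t/\tilde v_t$ for $u\le t$. Then \eqref{beta} becomes $\beta=-\lambda(g-y)$, where
\begin{equation}\label{sys}
y_t=\epsilon\ell_t(0)+\int_0^t\ell_t(u)\zeta_u\,du,\qquad \dot g=-\lambda q(g-y),\quad g_0=1,\qquad\zeta=pg+\lambda y .
\end{equation}
Here
\begin{equation}\label{mass}
\int_0^t\ell_t(u)\,du=1-\ip{G_0}_t^\sim/\tilde v_t\le1-\epsilon\ell_t(0).
\end{equation}
Since $p+\lambda=1$, the Picard iteration $\zeta\mapsto y\mapsto g\mapsto\zeta$ preserves values in $[0,1]$. Hence $0\le g,\zeta\le1$, and \eqref{psi2} gives $|\psi_t|\le G_t$ on $[t,\infty)$. The right side of \eqref{diff} at $t=T$ is therefore at most $C\alpha_0(T)$ in absolute value. This proves \eqref{goal} for $\g<0$.

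\step{Step 3: an a priori bound for $\g>0$.} Now $\alpha_t(s)\le e^{-m_-(s-t)}$, which is the first bound in \eqref{goal}. We claim that there are constants $l>0$ and $\tau_1$ such that, for every fixed point,
\begin{equation}\label{apriori}
l>\kappa\Phi(l),\qquad \Lambda_t(x)\le e^{-lx}\quad\text{for all }x\ge0,\ t\le T-\tau_1 .
\end{equation}
Call $l'>0$ \emph{good} if there is a $\tau$ such that $m_-+\kappa q_t\ge l'$ for $t\le T-\tau$, for every fixed point of any horizon in every market with the given bounds. The number $m_-$ is good, and good numbers are at most $m_-+\kappa\rho_0$.

Let $l'$ be good and $0<l<l''<l'$. For $t\le T-\tau$,
\[
(q_t+l')v_t=\ip{l'G_t-G_t'}_t\le\int_0^\infty(l'G-G')(u)e^{-l'u}du+Ce^{-m_-(T-t-\tau)},
\]
and the integral equals $1$. So there is a $\tau'$ with $1/v_t-q_t\ge l''$ for $t\le T-\tau'$. At all times $1/v-q\ge-\rho_0$. By \eqref{dv}, $\cE v\exp\int_0^\cdot(1/v-q)ds$ is a martingale. Hence $\Lambda_t(x)\le e^{-l''x}$ for $x\le T-t-\tau'$, and $\Lambda_t(x)\le e^{-l''x+(l''+\rho_0)\tau'}$ for larger $x$. Once $T-t$ is large enough, this gives $\Lambda_t(x)\le e^{-lx}$ for all $x$. Then $q_t\ge\Phi(l)$ by \eqref{ren}, so $m_-+\kappa\Phi(l)$ is good.

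The supremum $\bar l$ of the good numbers therefore satisfies $\bar l\ge m_-+\kappa\Phi(\bar l)$. Any $l<\bar l$ close enough to $\bar l$ satisfies \eqref{apriori}.

\step{Step 4: the adjoint equation for $\g>0$.} The second bound in \eqref{goal} is trivial for $T\le\tau_1$. Otherwise we work on $[0,T-\tau_1]$, where $q\ge q_*:=\Phi(l)$. Let $\epsilon\rho_0<1-\kappa q_*/l$. The main point is to prove $\beta\ge0$. Define
\[
K(x)=\frac1{\hat G(l)}\int_0^\infty G(x+u)e^{-lu}du,\qquad B=pG-\kappa K .
\]
Then $K(0)=1$, $K'=lK-(l+q_*)G$ and $G\le K\le(1+q_*/l)G$. Therefore
\begin{equation}\label{B}
B\ge(1-\kappa q_*/l)G,\qquad q_*B+K'=(l-\kappa q_*)(K-G)\ge0 .
\end{equation}
Let $A_t=\psi_t(t)$ and $I_t=\hat G(l)^{-1}\int_0^\infty\psi_t(t+u)e^{-lu}du$. By \eqref{psi},
\[
A=G+\epsilon G'+G*(q\beta)+G'*\beta,\qquad I=K+\epsilon K'+K*(q\beta)+K'*\beta .
\]
Since $K'*G-G'*K=K-G$, we get $K'*A-G'*I=(K-G)+(K-G)*(q\beta)$. Together with $B+\kappa(K-G)=G$, this yields
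\begin{equation}\label{key}
A=B+\epsilon G'+B*(q\beta)+\kappa K'*A+|G'|*(\kappa I-\beta).
\end{equation}

Next we compare $\beta$ with $A$ and $I$. Fix $t$ and consider the measures $\mathsf n=\delta_0+q\beta1_{[0,t]}$ and $\mathsf b=\epsilon\delta_0+\beta1_{[0,t]}$. As $G'=DG-\delta_0$,
\[
\psi_t1_{[t,\infty)}=G*\mathsf n+G'*\mathsf b-A1_{[0,t)}=G*(\mathsf n+D\mathsf b)-(\mathsf b+A1_{[0,t)}).
\]
Apply $\mathcal L_G$. The last expression shows that, on $(t,\infty)$, the result is the finite measure $\Pi*(\mathsf b+A1_{[0,t)})$. Let $\eta_t$ be this restriction, shifted to $(0,\infty)$. The first expression shows that the result vanishes before $t$ and has the atom $A_t$ at $t$. Hence $\psi_t(t+\cdot)=A_tG+G*\eta_t$ on $[0,\infty)$, and so
\begin{equation}\label{eta}
\beta_t=\kappa\Big(A_t+\int\tilde\Lambda_t(x)\,\eta_t(dx)\Big),\qquad I_t=A_t+\int e^{-lx}\,\eta_t(dx).
\end{equation}

Suppose $A\ge0$ on $[0,t_0]$. On this interval, the first identity in \eqref{eta} is a Volterra equation for $\beta$ with a bounded nonnegative kernel and a nonnegative source. Thus $\beta\ge0$ and $\eta_t\ge0$. By \eqref{apriori} for $\tilde q$, it follows that $\kappa A\le\beta\le\kappa I$. Now \eqref{key} and \eqref{B} give
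\[
A_{t_0}\ge(B+\epsilon G')(t_0)+\kappa\big((q_*B+K')*A\big)(t_0)>0 .
\]
Since $A$ is continuous and $A_0>0$, it has no first zero. So $\beta\ge0$ on $[0,T-\tau_1]$.

Put $g_t=1+\int_0^tq\beta\,du$. Then \eqref{psi} gives $-(1+\kappa g_t)G_t\le\psi_t\le g_tG_t$ on $[t,\infty)$. Indeed, the upper bound is immediate. It implies $\beta\le\kappa g$ by \eqref{beta}, and this gives the lower bound. By Gronwall's inequality $g_t\le e^{\kappa\int_0^tq}$, so
\[
\cE_t|\psi_t|\le p\,e^{-m_-t}G_t .
\]
Using \eqref{diff} at $t=T-\tau_1$ proves \eqref{goal} for $\g>0$.

\step{Step 5: passage to the limit.} Apply \eqref{goal} at time $t$. It shows that $q_t^T$ and $v_t^T$ converge at the stated rate, and that $w_t^T=G(T-t)\alpha_t(T)/v_t\le Ce^{-k(T-t)}$. By dominated convergence in \eqref{fp}, the limit is a fixed point with infinite horizon. Taking $\tilde T=\infty$ in \eqref{goal} shows that there is no other. Proposition \ref{P} turns this into the statement about strategies.

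Finally, suppose $|q-\tilde q|+|v-\tilde v|\le\Delta$ on $[t,t+1]$ for a constant $\Delta$. By \eqref{dv} and It\^o's formula for $v^2$ and $(v-\tilde v)^2$,
\[
\E_t\int_t^{t+1}Z^2ds\le C,\qquad\E_t\int_t^{t+1}(Z-\tilde Z)^2ds\le C\Delta^2 .
\]
With \eqref{strat}, this bounds the remaining terms of $d(t,T)$.\ep

\subsection{Condensation}

We now assume the hypotheses of Theorem \ref{T2}. Thus $\g<0$ and $G$ is integrable. In particular $G'(1)<0$. Since $q_tv_t\ge|G'(1)|e^{-m_+}$, every fixed point satisfies $q\ge q_-$ for a constant $q_->0$. The bound on $u\rho(u)$ gives $G(u/2)\le CG(u)$.

We use a weight of the kind familiar from subexponential distributions \cite{FKZ}. For each $\eta>0$ there is an $L$ such that $\Gamma=G(\cdot+L)$ satisfies, for all $t\ge0$,
\begin{equation}\label{Gam}
|\Gamma'|\le\eta\Gamma,\qquad\int_0^\infty\Gamma\le\eta,\qquad\int_0^tG(x)\big(\Gamma(t-x)-\Gamma(t)\big)dx\le\eta\Gamma(t).
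\end{equation}
The first two bounds are clear. For the third, divide by $\Gamma(t)=G(n)$, where $n=t+L$. The part $x\le n/2$ tends to zero as $n\to\infty$, by dominated convergence. The remaining part is at most $C\int_L^\infty G$. Note also that $G(L)G\le\Gamma\le G$, so \eqref{Gam} implies $G*G\le CG$.

\begin{lemma}\label{decay}
Let $(g,y,\zeta)$ solve \eqref{sys} on $[0,t_0]$, with $0\le\epsilon\le1$ and $q\ge q_-$. Suppose that, for constants $\vartheta,C_1>0$ and $\varsigma\ge0$,
\begin{equation}\label{ker}
\int_0^t\ell_t(u)\,du\le1-\vartheta,\qquad0\le\ell_t(u)\le C_1\big(G(t-u)+\varsigma\big).
\end{equation}
Then $0\le g,y,\zeta\le C'(G+\varsigma)$, where $C'$ depends only on $\vartheta,C_1,\lambda,q_-$ and $G$.
\end{lemma}

\pf{} Choose $\eta$ with $C_1\eta\le\vartheta/4$ and $\eta\le\lambda q_-\vartheta/2$. Put $\omega=\Gamma+\varsigma$. By \eqref{Gam} and \eqref{ker},
\begin{equation}\label{sup}
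\int_0^t\ell_t(u)\omega(u)\,du\le(1-\vartheta+C_1\eta)\,\omega(t)\le(1-3\vartheta/4)\,\omega(t).
\end{equation}
Take $n$ with $nG(L)\ge\max(1,4C_1/\vartheta)$. If $0\le\zeta\le n\omega$, then $0\le y\le(1-\vartheta/2)n\omega$. In that case $n\omega$ is a supersolution of the equation for $g$, so $0\le g\le n\omega$. The Picard iteration therefore preserves $0\le\zeta\le n\omega$.\ep

\pf{(Theorem \ref{T2})}

\step{Step 1: bounds on $v$.} We show that every fixed point with horizon $T\le\infty$ satisfies
\begin{equation}\label{vb}
\lambda/m_+-C/T\le v_0\le\lambda/m_-+C/T .
\end{equation}
Let $\mu\in\{m_-,m_+\}$. Solve \eqref{sys} with $\epsilon=0$ and $\ell_t(u)=(\mu/\lambda)G(t-u)$. This kernel has mass at most $\mu/m^*<1$, so Lemma \ref{decay} gives $0\le g,y,\zeta\le CG$. Put $b=\lambda(g-y)$ and define $\psi$ by \eqref{psi} with $\beta=-b$. Then $\dot g=-qb$, $\zeta=g-b$, and \eqref{psi2} holds.

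We claim that $b>0$. Let $H(t)=1-(\mu/\lambda)\int_0^tG$. It is a positive constant plus $(\mu/\lambda)\int_0^\infty G(t+u)du$, so it is log-convex. We have
\[
b/\lambda=g+H'*(g-b),\qquad g+H'*g=H-H*(qb),\qquad H'*b=H*Db-b .
\]
Hence $(p/\lambda)b=H*(\delta_0-qb-Db)$. Applying $\mathcal L_H$ gives, for $t>0$,
\[
\dot b=-(p\mu/\lambda+\lambda q)\,b+p\,\Pi_H*b .
\]
Since $b_0=\lambda>0$, the claim follows.

Next, $\lambda\dot y=\mu(\zeta+G'*\zeta)=\mu(\psi_t(t)-b)$. Therefore
\[
\frac d{dt}(\cE_tb_t)=\cE_t\big((\mu-m_t)b_t-\mu\psi_t(t)\big).
\]
Substituting into \eqref{one}, we find for every finite $t\le T$
\begin{equation}\label{cmp}
\mu v_0=\lambda+\bE\int_0^t\cE(\mu-m)b\,du+e(t),\qquad e(t)=\bE\big[\cE_t(\mu\ip{\psi_t}_t-b_t)\big].
\end{equation}
By \eqref{psi2},
\[
|e(t)|\le CG(t)\alpha_0(t)+C\int_{[t,T]}\alpha_0(s)\int_0^tG(u)|G'(s-u)|\,du\,\nu_T(ds).
\]
Moreover,
\[
\int_0^s\!\!\int_0^tG(u)|G'(s-u)|\,du\,dt=\int_0^sG(u)(s-u)|G'(s-u)|\,du\le C(G*G)(s)\le CG(s).
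\]
Thus $\int_0^T|e(t)|dt\le Cv_0\le C$, and $\inf_t|e(t)|\le C/T$. The integral in \eqref{cmp} is nonnegative for $\mu=m_+$ and nonpositive for $\mu=m_-$. This proves \eqref{vb}.

\step{Step 2: proof of (i) and (ii).} Choose $a$ with $m_+/\lambda<a<1/\int_0^\infty G$. By \eqref{vb} there is a $\tau_0$ such that $av_t\ge1$ whenever $T-t\ge\tau_0$. For such $t$,
\[
\alpha_0(t)\le a\,\bE[\cE_tv_t]=a\int_{[t,T]}G(s-t)\alpha_0(s)\,\nu_T(ds).
\]
By \eqref{Gam} we can choose $\Gamma$ and $\vartheta>0$ with $a\,G*\Gamma\le(1-\vartheta)\Gamma$. Multiply by $\Gamma(t)$ and integrate:
\[
\int_0^{T-\tau_0}\Gamma(t)\alpha_0(t)\,dt\le(1-\vartheta)\ip\Gamma_0 .
\]
Here $G(L)v_0\le\ip\Gamma_0\le v_0$. If $T=\infty$, the left side equals $\ip\Gamma_0$, a contradiction. With Proposition \ref{P}, this proves (i). If $\tau_0\le T<\infty$, we get
\[
\vartheta G(L)v_0\le\ip{\Gamma1_{[T-\tau_0,T]}}_0\le CG(T)\alpha_0(T),
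\]
because $\log G$ and $\log\alpha_0$ are Lipschitz. Thus $w_0^T\ge1/C$. The same bound is immediate for $T\le\tau_0$, which proves (ii).

\step{Step 3: proof of (iii).} By (ii), $G(T-s)\alpha_s(T)$ lies between $1/C$ and $C$ for all $s$. Since $\alpha_t(T)=\bE_t[\alpha_s(T)\cE_s/\cE_t]$, it follows that
\begin{equation}\label{ab}
\alpha_t(s)\le C\,\frac{G(T-s)}{G(T-t)}\le C\qquad\text{for }s-t\le(T-t)/2 .
\end{equation}
Take horizons $T\le\tilde T<\infty$ and $\epsilon\in\{0,1\}$. Write the adjoint equation \eqref{beta} as the system \eqref{sys}, with $\ell_t(u)=\ip{|G_u'|}_t^\sim/\tilde v_t$. Let $t\le T/2$. Split the integral defining $\ell_t(u)$ at $s=t+T/4$, and use \eqref{ab} on the first part. This gives
\[
\ell_t(u)\le CG(t-u)+\rho(T/4)\le C\big(G(t-u)+1/T\big).
\]
By the equality in \eqref{mass} and by (ii),
\[
\int_0^t\ell_t(u)\,du\le1-w_t^{\tilde T}\,\frac{G(\tilde T)}{G(\tilde T-t)}\le1-\frac1C .
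\]
Lemma \ref{decay} yields $0\le g,y,\zeta\le C(G+1/T)$ on $[0,T/2]$.

The kernel $\ip{|G_u'|}_t/v_t$ satisfies \eqref{ker} for the same reasons, so it also satisfies \eqref{sup}. By \eqref{psi2}, both $\ip{\psi_t}_t$ and $\ip{\psi_t}_t^\sim$ are therefore at most $C(G(t)+1/T)$ in absolute value. Take $t=T/2$ in \eqref{diff}. We have $\alpha_0(T/2)\le C$ by \eqref{ab}, and $G(T/2)\le C/T$ because $G$ is integrable and decreasing. Hence
\[
|q_0-\tilde q_0|+|v_0-\tilde v_0|\le C/T .
\]
Applied at time $t$, this shows that $Q_t^T$ and $c_t^T$ converge at the stated speed. The estimate at the end of the proof of Theorem \ref{T1} does the same for $\sigma\pi^T$. The bounds on $c^\infty$ follow from \eqref{vb}.\ep

\pf{(Corollary \ref{Cor})} In case (a), the constant $q=\Phi(k)$ gives $\alpha_t(s)=e^{-k(s-t)}$ and $v=\hat G(k)$. It solves \eqref{fp}, so it is the unique infinite horizon fixed point.

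In case (b), $q_t^T$ is a deterministic function of $T-t$, by uniqueness. Its limit $q^\infty$ is thus a constant. Theorem \ref{T2} gives $c^\infty=m/\lambda$, and \eqref{dv} gives $m+pq^\infty=c^\infty$. So $q^\infty=m/\lambda$, which yields the stated formulas. It follows that $\alpha_0(s)\to1$ locally uniformly as $T\to\infty$. The weight of $[0,L]$ therefore tends to $(m/\lambda)\int_0^LG$, which tends to $m/m^*$ as $L\to\infty$. Finally, by Theorem \ref{T2}(ii),
\[
\lambda\int_0^T(Q_0^\tau-Q^\infty)\,d\tau=\log\alpha_0(T)=-\log G(T)+O(1)\ge\log T-C .
\]
This rules out $Q_0^T-Q^\infty=o(1/T)$.\ep

\end{document}
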